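# Detection Limits for High-Dimensional Location Tests under Generalized Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Peng and Li (2015) stated that the asymptotic theory of their high-dimensional spatial sign test extends to generalized elliptical distributions, whose radius may be negative and may depend on the direction. We determine how far such an extension can go. Under their trace condition we find the limiting worst-case size of the test. For a spherical shape, the level is kept if and only if $n=o(\sqrt p)$.

We then consider all tests that are valid on this class, and evaluate their power at $N(\mu,I_p)$ when $n\to\infty$ and $n(1+\|\mu\|^2)^2=o(p)$. For a known spherical shape we obtain the exact asymptotic power envelope. For an unknown shape, no valid test attains the elliptical rate $\|\mu\|^2\asymp\sqrt p/n$. The detection boundary has four phases, separated at $n\asymp p^{2/3}$, $p^{3/4}$ and $p^{4/5}$. In the middle two phases it is constant, with sharp values $2/(\pi-2)$ and approximately $1.545$. The matching tests use only spatial signs.

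**Keywords:** Detection boundary; Generalized elliptical distribution; Power envelope; Skew-normal distribution; Spatial sign.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent copies of $X=\mu+R\,\Gamma U$, where $U$ is uniform on the unit sphere of $\mathbb R^p$ and $\Gamma$ is nonsingular. We study the problem

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0 \tag{1}$$

with $p$ much larger than $n$. The distribution is elliptical if $R$ is positive and independent of $U$. It is *generalized elliptical* (Frahm, 2004) if $R$ is real and may depend on $U$. The larger class contains the skew-normal and skew-elliptical laws (Azzalini and Dalla Valle, 1996; Branco and Dey, 2001), and so accommodates data that are both heavy-tailed and asymmetric.

Wang, Peng and Li (2015, henceforth WPL) introduced a spatial sign version of the test of Chen and Qin (2010). With standard normal errors it detects shifts with $\|\mu\|^2$ of order $\sqrt p/n$. Their Section 2.4 asserts that the theory carries over to generalized elliptical laws, because the radius cancels from the spatial sign. This cancellation leaves the factor $\operatorname{sign}(R)$ behind. We therefore ask when the test keeps its level, and how much power any test that keeps its level can have.

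Later work on sign tests concerns positive radii. Paindaveine and Verdebout (2016) allowed such radii to depend on spherical directions. Feng, Liu and Ma (2021) optimized the radial weights, and Zhao and Feng (2026) derived non-normal null limits for general scatter matrices. In one dimension, Hallin and Ley (2014) showed that skewing a normal law can imitate a change of location and scale up to third order, but no further.

The closest high-dimensional results concern robust Gaussian mean testing. For a small fraction of oblivious contamination, Canonne et al. (2023) found the sample complexity up to logarithmic factors. It contains a term proportional to $p^{2/3}$, attained by examining the variance along the sample mean. Our statistic $V_n$ below adapts this idea. Canonne et al. (2025) and Wang, Oliveira and Gouleakis (2026) studied transitions from $\sqrt p$ to $p$ observations under truncation. Our null hypothesis is different: any fraction of the observations may be reflected through the origin, depending on their values, and the shape and radii are arbitrary.

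We obtain the worst-case size of the WPL test, the exact power envelope for a known shape, and the detection boundary for an unknown shape. Power is evaluated at local alternatives $N(\mu,I_p)$ with $n=o(p)$. Over polynomially long ranges of sample sizes, additional data turn out to leave the boundary unchanged, even in its constant.

The lower bounds use hidden-direction distributions, as in Diakonikolas, Kane and Stewart (2017). Here both hypotheses may be easy to distinguish from pure noise, so we compare them by a second moment calculation relative to a Gaussian mixture.

Section 2.1 defines the statistics, Section 2.2 treats the size, and Sections 2.3 and 2.4 treat the power. Section 3 evaluates the formulas numerically and Section 4 concludes. Proofs are in the Appendix.

## 2 Location tests under generalized ellipticity

Let $\mathcal G(\Sigma)$ be the set of laws of $R\,\Gamma U$, where $\Gamma\Gamma^T=\Sigma$ and $P(R=0)=0$, and the dependence between $R$ and $U$ is arbitrary. Let $\mathcal G$ be the union over all positive definite $\Sigma$. Under any law in $\mathcal G(\Sigma)$,

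$$Z=X/\|X\|=\varepsilon\,G/\|G\|,\qquad G\sim N(0,\Sigma), \tag{2}$$

where the sign $\varepsilon\in\{-1,1\}$ may depend on $G$. Thus $B=E(ZZ^T)$ depends only on $\Sigma$, whereas $E(Z)$ need not vanish. We fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1 The test statistics

The WPL test rejects when $T_n>z_\alpha s_n$, where

$$T_n=\sum_{i<j}Z_i^TZ_j,\qquad s_n^2=\binom n2\operatorname{Tr}(B^2).$$

With $W_i=\sqrt p\,Z_i$, we also use

$$T_n^*=\frac{pT_n-\frac2\pi\binom n2}{\{\binom n2p\}^{1/2}},\qquad 
V_n=\frac{\sqrt2}{n^{3/2}p}\sum_{i}\ \sum_{\substack{j<k\\ j,k\ne i}}W_j^T(W_iW_i^T-I_p)W_k .$$

The first statistic subtracts the largest asymptotic bias possible under $\mathcal G(I_p)$. The second has mean zero throughout $\mathcal G(I_p)$.

### 2.2 The limiting size of the spatial sign test

We use the trace condition of WPL:

$$\operatorname{Tr}(\Sigma^4)=o\{\operatorname{Tr}^2(\Sigma^2)\}. \tag{C1}$$

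**Theorem 2.1.** Assume (C1), and let $r_n=n\lambda_{\max}(\Sigma)/\operatorname{Tr}^{1/2}(\Sigma^2)$. As $n,p\to\infty$,

$$\sup_{P\in\mathcal G(\Sigma)}P(T_n>z_\alpha s_n)=\Phi\Big(-z_\alpha+\frac{\sqrt2}{\pi}r_n\Big)+o(1).$$

Hence the test has asymptotic level $\alpha$ on $\mathcal G(\Sigma)$ if and only if $r_n\to0$.

**Remark 1.** The failure also occurs with $E(X)=0$. Let $e$ be a leading unit eigenvector of $\Sigma$. Take $X=\varrho\operatorname{sign}(e^TG)\,G$, where $\varrho$ is independent of $G$ and equals $1$ or $-2$ with probabilities $2/3$ and $1/3$. Then $X$ has mean zero and covariance $2\Sigma$. The proof of Theorem 2.1 gives its rejection probability, with $r_n/9$ in place of $r_n$. Models with $R>0$ are unaffected.

### 2.3 Local power analysis for a known shape

For a null class $\mathcal P$, define the power envelope

$$\beta_n(\mathcal P,\theta)=\sup_\varphi\ \inf_{\|\mu\|^2=\theta}E_{N(\mu,I_p)}(\varphi).$$

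The supremum is over all randomized tests with $\sup_{P\in\mathcal P}E_P(\varphi)\le\alpha$. The tests may depend on $\theta=\theta_n>0$. We assume

$$n\to\infty,\qquad n(1+\theta)^2=o(p). \tag{L}$$

This combines $n=o(p)$ with the range $\theta=o(\sqrt{p/n})$ in WPL's Remark 5. In that range, the WPL test has asymptotic power $\Phi(-z_\alpha+n\theta/\sqrt{2p})$.

**Theorem 2.2.** Assume (L), and let

$$\Delta_1=\frac{n(\theta-2/\pi)_+}{\sqrt{2p}},\qquad \Delta_2=\frac{n^{3/2}\theta^2}{\sqrt2\,p},\qquad \Delta=(\Delta_1^2+\Delta_2^2)^{1/2}.$$

Then

$$\beta_n(\mathcal G(I_p),\theta)=\Phi(-z_\alpha+\Delta)+o(1).$$

For bounded $\theta$, the test that rejects when $\Delta_1T_n^*+\Delta_2V_n>z_\alpha\Delta$ has asymptotic level $\alpha$ on $\mathcal G(I_p)$ and attains the envelope. When $\theta\to\infty$, the test $T_n^*>z_\alpha$ does so.

If $n=o(p^{2/3})$, no valid test therefore has nontrivial asymptotic maximin power at $\theta\le2/\pi$. Above that value, the WPL statistic with a corrected critical value is optimal.

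### 2.4 Extension to an unknown shape

Let $x_*\approx0.01176$ be the unique solution in $(0,1/2)$ of

$$(1-2x)\Big\{\frac4\pi(1-2x)^2-1\Big\}=4x\log(1/x), \tag{3}$$

and put $u_*=\sqrt{2/\pi}\,(1-2x_*)$. Define

$$\theta_1=\infty,\qquad\theta_2=\frac2{\pi-2}\approx1.752,\qquad\theta_3=\frac{u_*^2}{1-u_*^2}\approx1.545,\qquad D_k=n\Big(\frac{n\theta^2}{p}\Big)^k .$$

**Theorem 2.3.** Assume (L).

(a) If, for some $k\in\{2,3,4\}$, we have $\theta\le\theta_{k-1}$ and $D_k\to0$, then $\beta_n(\mathcal G,\theta)\to\alpha$.

(b) If $D_4\to\infty$, or if $D_k\to\infty$ and $\liminf\theta>\theta_k$ for some $k\in\{2,3\}$, then $\beta_n(\mathcal G,\theta)\to1$. This is achieved by tests based on the spatial signs.

Table 1 collects the resulting boundaries. For an entry that is a rate, the envelope tends to $\alpha$ or $1$ as the ratio of $\theta$ to that rate tends to $0$ or $\infty$. For a constant entry, it suffices that $\theta$ stay below or above the constant by a fixed margin.

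**Table 1.** Detection boundary for $\theta=\|\mu\|^2$ under (L).

| Sample size | Null $N(0,I_p)$ | Null $\mathcal G(I_p)$ | Null $\mathcal G$ |
|---|---|---|---|
| $n\ll p^{1/2}$ | $p^{1/2}/n$ | $p^{1/2}/n$ | $p^{1/2}n^{-3/4}$ |
| $p^{1/2}\ll n\ll p^{2/3}$ | $p^{1/2}/n$ | $2/\pi$ | $p^{1/2}n^{-3/4}$ |
| $p^{2/3}\ll n\ll p^{3/4}$ | $p^{1/2}/n$ | $p^{1/2}n^{-3/4}$ | $\theta_2$ |
| $p^{3/4}\ll n\ll p^{4/5}$ | $p^{1/2}/n$ | $p^{1/2}n^{-3/4}$ | $\theta_3$ |
| $p^{4/5}\ll n\ll p$ | $p^{1/2}/n$ | $p^{1/2}n^{-3/4}$ | $p^{1/2}n^{-5/8}$ |

The phases arise as follows. The $k$th moment along the unknown direction of the mean becomes visible when $D_k\to\infty$. A law in $\mathcal G$ can always imitate the first moment of the alternative. It can imitate two moments up to $\theta_2$, and three moments up to $\theta_3$.

**Remark 2.** The null laws used in the lower bounds have shapes that are rank-one perturbations of $I_p$ and satisfy (C1). For Theorem 2.2, and for $k=2,3$ in Theorem 2.3, they are skew-normal, including the half-normal boundary case.

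Both theorems remain true if the null laws must also have mean zero. To see this, multiply $X$ by an independent factor that equals $1-n^2$ with probability $n^{-2}$ and equals $1$ otherwise. The law stays in the class and acquires mean zero, while the law of the sample changes by at most $1/n$ in total variation.

## 3 Numerical illustration

The following values come from the limiting formulas with $\alpha=0.05$. They are not simulations.

Take $(n,p)=(50,1000)$, a design used by WPL. Theorem 2.1 gives a worst-case size of about $0.18$ for $\Sigma=I_p$, and about $0.91$ for their matrix $\Sigma=(0.8^{|i-j|})$.

For $(n,p)=(400,10^4)$, the elliptical power formula gives $0.56$ at $\theta=2/\pi$ and $0.88$ at $\theta=1$. The envelope of Theorem 2.2 gives $0.08$ and $0.32$.

## 4 Conclusion and discussions

Allowing the sign of the radius to depend on the direction changes the difficulty of problem (1). With a known shape, the elliptical detection rate survives only for $n=O(\sqrt p)$. With an unknown shape, it is lost throughout the range (L).

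The lower bounds apply to every class of alternatives that contains the normal shifts. The matching power statements are proved only for $N(\mu,I_p)$. We have not determined the exact power on the boundary in Theorem 2.3, and we have not treated $n\gtrsim p$.

## Appendix: Technical proofs

We write $\|\cdot\|_r$ for the $L^r$ norm, $g$ for a standard normal variable, $\phi$ for its density, and $C$ for generic constants. Primes denote independent copies. Put

$$\delta=\sqrt\theta,\quad\rho=\sqrt{2/\pi},\quad m=E(W),\quad S=E(WW^T),\quad\lambda=\lambda_{\max}(S),\quad\xi=W-m.$$

Note that $\|m\|^2\le\lambda$. Uniform statements are proved along arbitrary sequences of laws, passing to subsequences when convenient.

### Appendix 1: Auxiliary lemmas

**Lemma A.1.** Let $G\sim N(\mu,\Sigma)$ with $\operatorname{Tr}\Sigma=p$. Let $W=\varepsilon\sqrt p\,G/\|G\|$ for any random sign $\varepsilon$, and put $\omega=\{\lambda_{\max}(\Sigma)+\|\mu\|^2\}/p$. For each $r\ge2$ there are $\omega_r,C_r>0$ such that, if $\omega\le\omega_r$, then for all vectors $a$, matrices $M$ and matrices $J\succeq0$,

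$$\|a^TW-\varepsilon a^TG\|_r\le C_r\sqrt\omega\,\|a^TG\|_2, \tag{A.1}$$

$$\|a^TW\|_r^2\le C_r\,a^TSa,\quad \|W^TJW\|_r\le C_r\operatorname{Tr}(JS),\quad \|W^TMW'\|_r^2\le C_r\operatorname{Tr}(MSM^TS). \tag{A.2}$$

*Proof.* Gaussian concentration gives $\big\|\,\|G\|-\sqrt p\,\big\|_{4r}\le C\sqrt{\omega p}$. By concavity of the logarithm,

$$Ee^{-t\|G\|^2}\le\det(I+2t\Sigma)^{-1/2}\le(1+2t\omega p)^{-1/(2\omega)}.$$

The right side is the Laplace transform of $\omega p\chi^2_{1/\omega}$. Integrating against $t^{2r-1}dt$ gives $\big\|\,\|G\|^{-1}\big\|_{4r}\le C/\sqrt p$ for small $\omega$. Hölder's inequality now yields (A.1), and the first bound in (A.2) follows. For the second, diagonalize $J$ and apply Minkowski's inequality. For the third, condition on $W'$ and use the first two. □

Under $N(\mu,I_p)$, write $\mu=\delta v$. By symmetry, $m$ is parallel to $v$, the vector $v$ is an eigenvector of $S$, and $S$ is scalar on $v^\perp$. Thus (L), (A.1) and $\operatorname{Tr}S=p$ give

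$$v^Tm=\delta+O\Big(\frac{1+\theta}{\sqrt p}\Big),\qquad v^TSv=(1+\theta)\{1+O(\sqrt\omega)\},\qquad\operatorname{Tr}(S^2)\sim p. \tag{A.3}$$

The next lemma is a simple central limit theorem of the type studied by de Jong (1990).

**Lemma A.2.** For $d=2,3$, let $f_d$ be a symmetric, completely degenerate kernel of order $d$, depending on $n$. Suppose that $\|f_d\|_2=1$, that $\|f_d\|_r=O(1)$ for each $r$, and that

$$\|f_d\|_*:=\sup_{\|f\|_2\le1}\big\|E\{f(W_1)f_d(W_1,\dots,W_d)\mid W_2,\dots,W_d\}\big\|_2\to0 .$$

Then the sums $\binom nd^{-1/2}\sum_{i_1<\dots<i_d}f_d(W_{i_1},\dots,W_{i_d})$ converge jointly to independent standard normal variables. The statement also holds for either kernel alone.

*Proof.* Expand a joint moment. A term in which some index occurs once vanishes. Terms in which some index occurs at least three times are bounded, and their number is negligible relative to the normalization.

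In the remaining terms, each index occurs twice. Suppose that two kernels have overlapping but unequal index sets, and integrate out their common indices. Since $d\le3$, the result has $L^2$ norm at most $\max_d\|f_d\|_*$. Repeated use of the Cauchy–Schwarz inequality shows that the term is $o(1)$. Only pairings of identical index sets survive, and these give the normal moments. □

**Lemma A.3.** (i) In the setting of Lemma A.1, suppose that $n\to\infty$, $\omega\to0$ and $\lambda^2=o\{\operatorname{Tr}(S^2)\}$. Then

$$pT_n=\binom n2\|m\|^2+\Big\{\binom n2\operatorname{Tr}(S^2)\Big\}^{1/2}(N_1+R_n),$$

where $N_1\Rightarrow N(0,1)$ and $E(R_n^2)\le2n\lambda\|m\|^2/\operatorname{Tr}(S^2)$.

(ii) Assume (L). Under $\mathcal G(I_p)$, we have $(N_1,V_n)\Rightarrow N(0,I_2)$. Under $N(\mu,I_p)$ with $\theta$ bounded, we have $(N_1,V_n-\Delta_2)\Rightarrow N(0,I_2)$.

*Proof.* (i) Write

$$pT_n=\binom n2\|m\|^2+(n-1)\sum_im^T\xi_i+\sum_{i<j}\xi_i^T\xi_j .$$

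The linear term gives $R_n$. The kernel $\xi_1^T\xi_2$ has $L^2$ norm $\|S-mm^T\|_F\sim\|S\|_F$. Its $L^r$ norms are $O(\|S\|_F)$ by (A.2), and its $*$-norm is at most $\lambda$. Lemma A.2 applies.

(ii) In both cases $\lambda=O(1)$. Put $H_i=W_iW_i^T-S$, and expand each summand as $(m+\xi_j)^T(S-I+H_i)(m+\xi_k)$. Terms with one centered factor have $L^2$ norm $O(1)$ and contribute $O_P(n/p)$ to $V_n$. Terms with two centered factors have $L^2$ norm $O(\sqrt p)$ and contribute $O_P(\sqrt{n/p})$.

The constant term $m^T(S-I)m$ is zero under $\mathcal G(I_p)$. Under the alternative it is $\theta^2+O(p^{-1/2})$ by (A.3), so $E(V_n)=\Delta_2+o(1)$.

The fully centered term $\xi_2^TH_1\xi_3$ differs from $(W_1^TW_2)(W_1^TW_3)$ by $O(\sqrt p)$ in every $L^r$. The latter has $L^r$ norms $O(p)$ and second moment $E(W^TSW)^2\sim p^2$. Two such terms with different central indices have inner product $E\{(W_1^TW_2)^2W_1^TSW_2\}=O(p^{3/2})$. Hence the sum over the three central indices has squared norm asymptotic to $3p^2$.

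It remains to bound the $*$-norm. If $\|f\|_2\le1$, then

$$\|E\{f(W)W\}\|^2\le\lambda,\qquad\|E\{f(W)WW^T\}\|_F^2=E\{f(W)f(W')(W^TW')^2\}=O(p).$$

The $*$-norm is therefore $O(\sqrt p)=o(p)$, and Lemma A.2 applies. □

We turn to the main tool for the lower bounds. For a real random variable $y$ and a unit vector $v$, let $P_{y,v}$ be the law of $yv+(I-vv^T)G_0$, where $G_0\sim N(0,I_p)$ is independent of $y$. Let $\bar P_y$ be the average of $P_{y,v}^{\otimes n}$ over uniform $v$. Let $Q_\theta$ be the law of a sample from $N(\mu,I_p)$ with $\mu\sim N(0,\theta I_p/p)$. Put

$$\kappa=n\theta/p,\qquad h_j=E\,\mathrm{He}_j(y-\delta),$$

where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$.

**Lemma A.4.** Assume (L) and fix $k\ge2$. Suppose that $y$ has a density and that

$$\|y\|_r\le C\sqrt{r(1+\theta)}\ \ (r\ge1),\qquad h_1=\dots=h_{k-1}=0,\qquad|h_j|\le(C\delta)^j\sqrt{j!}\ \ (j\ge1). \tag{A.4}$$

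If $D_k=O(1)$, there is a function $L\ge0$ with $L\,dQ_\theta\le d\bar P_y$ such that

$$\int L\,dQ_\theta\to1,\qquad\int L^2\,dQ_\theta\le\exp(nh_k^2\kappa^k/k!)+o(1).$$

For $y\sim N(\delta,1)$ no condition on $D_k$ is needed, and $\|\bar P_y-Q_\theta\|_{TV}\to0$.

*Proof.* *Step 1: an integral over the overlap.* Let $A_v=\{\sum_i(v^TX_i)^2\le C_0n(1+\theta)\}$. For a large constant $C_0$, Chebyshev's inequality gives $P_{y,v}^{\otimes n}(A_v)\to1$. Define $L\,dQ_\theta$ by restricting $P_{y,v}^{\otimes n}$ to $A_v$ and then averaging over $v$.

Put $c=\kappa/(1+\kappa)$ and $Y=n^{-1/2}\sum_iX_i$. Relative to the standard normal law $\gamma$ of the sample, $Q_\theta$ has density $(1-c)^{p/2}e^{c\|Y\|^2/2}$. Let $\ell$ be the density of $y$ divided by $\phi$. For unit vectors $v,v'$, let $q=v^Tv'$ and let $\Pi$ be the projection onto their span. Integrating out the orthogonal complement gives $\int L^2dQ_\theta=E\,\mathcal I(q)$, where

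$$\mathcal I(q)=\frac{1+c}{(1-c^2)^{p/2}}\,E_\gamma\Big[1_{A_v\cap A_{v'}}\,e^{-c\|\Pi Y\|^2/2}\prod_i\ell(v^TX_i)\ell(v'^TX_i)\Big].$$

Here $q$ has density $w_p(1-q^2)^{(p-3)/2}$, with $w_p\sim\sqrt{p/(2\pi)}$. We split the integral at $q_0=\sqrt{n/p}$. By (L), $(1+\theta)q_0\to0$.

*Step 2: $|q|>q_0$.* Drop the factor $e^{-c\|\Pi Y\|^2/2}$. The standard bivariate normal density $\phi_q$ with correlation $q$ satisfies

$$\frac{\phi_q(x,x')}{\phi(x)\phi(x')}\le(1-q^2)^{-1/2}e^{|q|(x^2+x'^2)/2}.$$

Therefore $\mathcal I(q)\le2(1-q^2)^{-n/2}\exp\{pc^2+C_0n(1+\theta)|q|\}$. Both terms in the exponent are $o(pq^2)$, uniformly in this range. The range thus contributes at most $C\sqrt p\int_{q_0}^\infty e^{-pq^2/4}dq$, which tends to zero.

*Step 3: factorization for $|q|\le q_0$.* Drop the indicator and use

$$\|\Pi Y\|^2\ge2\sqrt n\,z^TY-n\|z\|^2,\qquad z=\frac{\delta(v+v')}{1+c}.$$

The expectation now factorizes over the observations. Completing the square, with $\tau=v^Tz-\delta=\delta(q-c)/(1+c)$, gives

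$$\mathcal I(q)\le\frac{1+c}{(1-c^2)^{p/2}}\exp\Big\{\frac{pc(q-c)}{1-c^2}\Big\}\Psi(q)^n,\qquad
\Psi(q)=E\,\frac{\phi_q(y-\delta-\tau,\;y'-\delta-\tau)}{\phi(y-\delta)\,\phi(y'-\delta)}.$$

The function $\frac12\log(1-q^2)$ has second derivative at most $-1$. Expanding it at $c$ yields

$$\Big(\frac{1-q^2}{1-c^2}\Big)^{p/2}\exp\Big\{\frac{pc(q-c)}{1-c^2}\Big\}\le e^{-p(q-c)^2/2}. \tag{A.5}$$

*Step 4: a bound on $\Psi$.* Expanding the characteristic function of the shifted bivariate normal law and inverting gives

$$\Psi(q)=\sum_{i,j,l\ge0}\frac{q^i\tau^{j+l}}{i!\,j!\,l!}\,h_{i+j}h_{i+l}. \tag{A.6}$$

To justify taking expectations term by term, use $\mathrm{He}_j(x)=E(x+\mathrm ig)^j$ and the first condition in (A.4). They give

$$E|\mathrm{He}_j(y-\delta)|\le(C\sqrt{1+\theta})^j\sqrt{j!}. \tag{A.7}$$

Since $(i+j)!\le2^{i+j}i!j!$ and $(1+\theta)q_0\to0$, the series converges absolutely.

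Put $a=\theta c$ and $b=\theta|q-c|$. Both tend to zero uniformly. By (A.4), the $(i,j,l)$ term of (A.6) is at most $\{C(a+b)\}^i(Cb)^{j+l}$ in absolute value. It vanishes when $0<i+j+l<k$. Hence

$$\Psi(q)\le1+h_k^2c^k/k!+C(a^{k+1}+a^{k-1}b+b^2).$$

Let $\eta=(n\theta^2/p)^{1/2}$, which tends to zero. We have $na^k\le D_k$, $\ a^{k-1}b\le\eta a^k+b^2/\eta$ and $nb^2=\eta^2p(q-c)^2$. It follows that

$$\Psi(q)^n\le\exp\{nh_k^2\kappa^k/k!+o(1)+o(p)(q-c)^2\}.$$

Combining this with (A.5) and integrating proves the second moment bound.

If $y\sim N(\delta,1)$, then $\Psi\equiv1$. So $\int(L-1)^2dQ_\theta\to0$, which gives the last assertion. □

**Lemma A.5.** (i) Let $t^2=2\log(1/x_*)$ and $\psi(u)=t^2u-(3u-2u^3)$. Then $\psi$ is strictly increasing, and every random sign $\varepsilon$ satisfies

$$E(\varepsilon g)\le\rho,\qquad t^2E(\varepsilon g)-E(\varepsilon g^3)\le\psi(u_*). \tag{A.8}$$

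(ii) Let $k\in\{2,3,4\}$ and $\theta\le\theta_{k-1}$. There is a variable $y$ with a density that satisfies (A.4), with an absolute constant, and has $P_{y,v}\in\mathcal G$ for every $v$. If $\theta\le2/\pi$, there is such a $y$ with $k=2$, $h_2=-\theta$ and $P_{y,v}\in\mathcal G(I_p)$.

*Proof.* (i) On $(0,1/2)$, the left side of (3) is positive exactly for $x<1/2-\sqrt\pi/4<0.06$. On that interval it decreases to zero, while the right side increases from zero. The root is therefore unique and $t^2>3$, so $\psi$ is strictly increasing.

The first inequality in (A.8) is clear. The left side of the second is maximized by $\varepsilon_*=\operatorname{sign}(t^2g-g^3)$. Direct integration and (3) give

$$E(\varepsilon_*g)=\rho(1-2x_*)=u_*,\qquad E(\varepsilon_*g^3)=2u_*-2\rho t^2x_*=3u_*-2u_*^3 .$$

This proves (A.8). Equation (3) also shows that $1/2<u_*^2<\rho^2$, that is, $1<\theta_3<\theta_2$.

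(ii) Suppose that $|y|$ is distributed as $\sigma|g|$. Multiplying $X\sim P_{y,v}$ by an independent fair sign then gives a $N(0,I+(\sigma^2-1)vv^T)$ vector. Hence $P_{y,v}\in\mathcal G(I+(\sigma^2-1)vv^T)$.

One such variable is $y=d\varsigma|g|+\sqrt{\sigma^2-d^2}\,g'$, where $\varsigma$ is an independent sign with mean $w$. We use the following parameters.

| Range | $k$ | $\sigma^2$ | $d^2$ | $w$ |
|---|---|---|---|---|
| $\theta\le2/\pi$ | 2 | $1$ | $\pi\theta/2$ | $1$ |
| all $\theta$ | 2 | $1+\pi\theta/2$ | $\pi\theta/2$ | $1$ |
| $\theta\le\theta_2$ | 3 | $1+\theta$ | $\pi\theta/2$ | $1$ |
| $\theta\le1$ | 4 | $1+\theta$ | $2\theta$ | $\sqrt\pi/2$ |

In every row $d^2\le\sigma^2$. The first three moments of $y$ are $wd\rho=\delta$, $\ \sigma^2$ and $\delta(3\sigma^2-d^2)$. So the first $k-1$ moments agree with those of $N(\delta,1)$, and $h_2=-\theta$ in the first row. Moreover,

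$$\sum_jh_js^j/j!=e^{-\delta s+(\sigma^2-1)s^2/2}\,[1+w\{2\Phi(ds)-1\}]=F(\delta s).$$

In each row, $F$ is a fixed entire function with $|F(z)|\le Ce^{C|z|^2}$. Cauchy's estimate on the circle $|z|=\sqrt j$ gives the bound on $h_j$.

It remains to treat $k=4$ with $1\le\theta\le\theta_3$. Put $u=\{\theta/(1+\theta)\}^{1/2}$. The set of attainable pairs $(E\varepsilon g,E\varepsilon g^3)$ is convex. It contains $(0,0)$, $(\rho,2\rho)$ and $(u_*,3u_*-2u_*^3)$.

The ray through $(u,3u-2u^3)$ has slope in $[3-2u_*^2,2]$. It therefore meets the segment joining the last two points, at an abscissa of at least $u_*\ge u$. So $(u,3u-2u^3)$ is attained by some $\varepsilon$. Then $y=\sqrt{1+\theta}\,\varepsilon g$ has the first three moments of $N(\delta,1)$. The bound on $h_j$ follows from (A.7), because $\theta\ge1$. □

### Appendix 2: Proofs of the main theorems

**Proof of Theorem 2.1.** Normalize $\operatorname{Tr}\Sigma=p$. Condition (C1) gives $\lambda_{\max}^2(\Sigma)=o\{\operatorname{Tr}(\Sigma^2)\}$, and hence $\omega\to0$. By (A.1), $a^TSa\sim a^T\Sigma a$ uniformly in $a$. Lemma A.3(i) gives

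$$T_n/s_n=d_n+N_1+R_n,\qquad d_n=\binom n2^{1/2}\frac{\|m\|^2}{\|S\|_F},\qquad E(R_n^2)=o(d_n).$$

The rejection probability is thus $\Phi(-z_\alpha+d_n)+o(1)$, whether $d_n$ is bounded or diverges. By (A.1),

$$\|m\|=\sup_{\|a\|=1}E(a^TW)\le\{\rho+O(\sqrt\omega)\}\lambda_{\max}^{1/2}(\Sigma). \tag{A.9}$$

The choice $\varepsilon=\operatorname{sign}(e^TG)$ gives asymptotic equality. Hence $\sup d_n\sim\sqrt2\,r_n/\pi$. □

**Proof of Theorem 2.2.** *Attainment.* Under $\mathcal G(I_p)$, (A.9) gives $\|m\|^2\le2/\pi+O(p^{-1/2})$. Lemma A.3 then yields $T_n^*\le N_1+o_P(1)$. Under the alternative, (A.3) and (L) give

$$T_n^*=\binom n2^{1/2}\frac{\theta-2/\pi}{\sqrt p}+N_1+o_P(1).$$

For bounded $\theta$, the stated level and power now follow from Lemma A.3(ii). For $\theta\to\infty$, use the identity

$$\Delta_2=(n\theta/\sqrt p)^2/\sqrt{2n}. \tag{A.10}$$

It shows that $\Delta_2\to0$ whenever $\Delta_1$ is bounded, so $T_n^*$ alone has the stated power. Multiplying a test by a factor $1-o(1)$ makes its level exact.

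*Upper bound on the power.* We may assume that $(\Delta_1,\Delta_2)\to(d_1,d_2)$ with both limits finite. Put $\theta_0=\min(\theta,2/\pi)$.

Replacing $\theta$ by $\theta_0$ does not change the limit of $\Delta_2$. Indeed, if $n/\sqrt p\to\infty$, then $\theta/\theta_0\to1$. If $n/\sqrt p$ is bounded, both limits are zero by (A.10).

Work under $Q=Q_{\theta_0}$. Let $L_0$ be given by Lemma A.4 for the law in $\mathcal G(I_p)$ that Lemma A.5 provides at $\theta_0$. Let $L_1=dQ_\theta/dQ$. Then

$$E_Q(L_0^2)\le e^{d_2^2}+o(1),\qquad E_Q(L_1^2)=\Big\{1-\Big(\frac{n(\theta-\theta_0)}{p+n\theta_0}\Big)^2\Big\}^{-p/2}\to e^{d_1^2}.$$

Let $K_1=T_n^*-\binom n2^{1/2}(\theta_0-2/\pi)/\sqrt p$ and $K_2=V_n-d_2$. Lemmas A.3 and A.4 give three limits:

- $(K_1,K_2)\Rightarrow N(0,I_2)$ under $Q$;
- $K_1\Rightarrow N(d_1,1)$ under $L_1\,dQ$;
- $K_2\Rightarrow N(-d_2,1)$ under $L_0\,dQ$.

These facts determine $L_0$ and $L_1$ asymptotically. Let $f(x)=e^{d_1x-d_1^2/2}$ and $f_M=\min(f,M)$. Expanding the square gives

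$$\limsup E_Q\{L_1-f_M(K_1)\}^2\le E\{f(g)-f_M(g)\}^2 .$$

Letting $M\to\infty$ shows that $L_1=f(K_1)+o_P(1)$. In the same way, $L_0=e^{-d_2K_2-d_2^2/2}+o_P(1)$.

A test $\varphi$ of level $\alpha$ has $E_Q(\varphi L_0)\le\alpha$. For every $s\ge0$, its minimum power is therefore at most

$$E_Q(\varphi L_1)+o(1)\le s\alpha+E_Q(L_1-sL_0)_++o(1).$$

The second moment bounds give uniform integrability, so we may pass to the limit. The infimum of the limit over $s$ is the Neyman–Pearson power for $N((0,-d_2),I_2)$ against $N((d_1,0),I_2)$. This power is $\Phi\{-z_\alpha+(d_1^2+d_2^2)^{1/2}\}$. □

**Proof of Theorem 2.3(a).** Take $y$ from Lemma A.5(ii). Since $nh_k^2\kappa^k\le CD_k\to0$, Lemma A.4 gives $\|\bar P_y-Q_\theta\|_{TV}\to0$. The uniform mixture of the alternatives is also within $o(1)$ of $Q_\theta$. Every level $\alpha$ test thus has average power at most $\alpha+o(1)$. The constant test has power $\alpha$. □

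**Proof of Theorem 2.3(b) when $D_4\to\infty$.** Form two blocks of size $N=\lfloor n/2\rfloor$. Let $A$ be the mean of the $W_i$ in the first block, and put $a=A/\|A\|$ (any unit vector if $A=0$). Draw $b$ uniformly among the unit vectors orthogonal to $a$. On the second block, compute

$$\zeta_i=\frac{a^TW_i+\mathrm i\,b^TW_i}{a^TW_i-\mathrm i\,b^TW_i}.$$

Reject when $|\overline{\zeta^2}-(\bar\zeta)^2|>3\sqrt{2/(\alpha N)}$, where bars denote block averages.

*Level.* Condition on $(a,b)$. By (2), $\zeta=(1+\mathrm is)/(1-\mathrm is)$, where $s=b^TG/a^TG$ has a Cauchy law with some location and scale. This function of $s$ is bounded and holomorphic in the upper half-plane. The Poisson formula therefore gives $E(\zeta^2)=(E\zeta)^2$; see McCullagh (1996). Since $|\zeta|=1$, Chebyshev's inequality for the two averages shows that the level is at most $\alpha$.

*Power.* The assumption $D_4\to\infty$ implies $n\theta\to\infty$. By (A.3) and Lemma A.3(i),

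$$v^TA=\delta\{1+o_P(1)\},\qquad\|A\|^2=(p/N)\{1+o_P(1)\}.$$

Also $E(b^T\mu)^2\le\theta/(p-1)$. Hence

$$\eta^2:=(a^T\mu)^2+(b^T\mu)^2=(N\theta^2/p)\{1+o_P(1)\}=o_P(1).$$

Given $(a,b)$, we have $\zeta=e^{2\mathrm i\vartheta}$, where $\vartheta$ is the polar angle of a bivariate normal vector with identity covariance and mean of length $\eta$. A rotation leaves $|E(\zeta^2)-(E\zeta)^2|$ unchanged, so we may take the mean to be $(\eta,0)$. Expanding the likelihood ratio $e^{\eta r\cos\vartheta-\eta^2/2}$ in polar coordinates gives

$$E(\zeta)=\eta^2/4+O(\eta^4),\qquad E(\zeta^2)=\eta^4/48+O(\eta^6).$$

Thus $|E(\zeta^2)-(E\zeta)^2|\sim\eta^4/24$. Since $D_4\to\infty$, this is of larger order than $N^{-1/2}$, and the power tends to one. □

**Proof of Theorem 2.3(b) for $k=2,3$.** Here $\theta>1$ eventually. Form four blocks of size $N=\lfloor n/4\rfloor$. Let $\mathbf W_l$ be the $N\times p$ matrix whose rows are the $W_i^T$ in block $l$, and let $A_l$ be the block mean. The statistic

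$$\hat M_j=\frac1N\sum_{i\in\text{block }4}\ \prod_{l=1}^jA_l^TW_i$$

is unbiased for $M_j=E(m^TW)^j$, for $j\le3$. Put $u=\{\theta/(1+\theta)\}^{1/2}$ and $(c_1,c_2,c_3)=(u,1,3u-2u^3)$. For a small fixed $\epsilon_0>0$, reject when both of the following hold:

$$\|\mathbf W_1\mathbf W_2^T\|_{op}\le3\sqrt{Np}, \tag{A.11}$$

$$\big|\hat M_j/\{\theta(1+\theta)\}^{j/2}-c_j\big|\le\epsilon_0\qquad(1\le j\le k). \tag{A.12}$$

*Step 1: a variance bound.* Suppose that

$$\omega\to0,\qquad\operatorname{Tr}(S^2)=O(p),\qquad\lambda^2=O(p/n). \tag{A.13}$$

Let $S_0=S-mm^T$, and condition on the first three blocks. The expected conditional variance of $\hat M_j$ is at most

$$N^{-1}E\{(m^TW)^2+W^TS_0W/N\}^j.$$

The variance of the conditional mean equals

$$\sum_{l=1}^j\binom jl E\big[(m^TW)^{j-l}(m^TW')^{j-l}(W^TS_0W'/N)^l\big].$$

Since $0\preceq S_0\preceq S$, we have $\operatorname{Tr}(S_0SS_0S)\le\operatorname{Tr}(S^4)=O(p^2/n)$. Hölder's inequality and (A.2) give

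$$\operatorname{Var}(\hat M_j)\le C\Big\{\frac{M_2^j}n+\frac{\theta^{2j}}{D_j}+\sum_{l=1}^jM_2^{j-l}\Big(\frac{\theta^2}{\sqrt{D_2}}\Big)^l\Big\}=o\{(M_2+\theta^2)^j\}. \tag{A.14}$$

The last step uses $D_j\ge D_k\to\infty$ for $j\le k$, which follows from (L).

*Step 2: power.* Under the alternative, (A.13) follows from (A.3) and (L). By (A.1), $M_j/\{\theta(1+\theta)\}^{j/2}=c_j+o(1)$. So (A.12) holds with probability tending to one.

For (A.11), write the raw data blocks as $\mathbf 1\mu^T+\mathbf G_l$. In their cross product, the terms involving $\mu$ have norm $O_P(N\theta)=o_P(\sqrt{Np})$. Given $\mathbf G_2$, the matrix $\mathbf G_1\mathbf G_2^T$ is distributed as an $N\times N$ standard normal matrix times $(\mathbf G_2\mathbf G_2^T)^{1/2}$. Its norm is therefore at most $\{2+o_P(1)\}\sqrt{Np}$. Finally, $\min_i\|X_i\|\ge\{1-o_P(1)\}\sqrt p$. Hence (A.11) also holds with probability tending to one.

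*Step 3: the restriction that (A.11) places on a null law.* Suppose that, along some sequence of laws in $\mathcal G$, the rejection probability stays bounded away from zero. Normalize $\operatorname{Tr}\Sigma=p$. We show that (A.13) holds.

For a leading unit eigenvector $e$ of $\Sigma$, the Cauchy–Schwarz inequality gives

$$\lambda\ge p\,(E|e^TG|)^2/E\|G\|^2=(2/\pi)\,\omega p. \tag{A.15}$$

It follows that $E(W^TW')^4\le C\operatorname{Tr}^2(S^2)$ for every null law. If $\omega\le\omega_4$, this is (A.2). Otherwise it follows from (A.15) and $E(W^TW')^4\le p^2\operatorname{Tr}(S^2)$.

The statistic $N^{-2}\|\mathbf W_1\mathbf W_2^T\|_F^2$ thus has mean $\operatorname{Tr}(S^2)$ and variance $O\{\operatorname{Tr}^2(S^2)/N\}$. It is at most $9p$ on the event (A.11). Hence $\operatorname{Tr}(S^2)=O(p)$, and (A.15) gives $\omega\to0$.

Now suppose that $\lambda\ge4\sqrt{p/N}$ along a subsequence, and let $e$ be a leading unit eigenvector of $S$. The vector $(e^TW)W$ has mean $\lambda e$. By (A.2), its covariance is at most $C\lambda S$. Consequently

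$$N^{-2}(\mathbf W_1e)^T\,\mathbf W_1\mathbf W_2^T\,(\mathbf W_2e)$$

has mean $\lambda^2$ and variance $O(\lambda^4/N+\lambda^2p/N^2)=o(\lambda^4)$. Also $\|\mathbf W_le\|^2=N\lambda\{1+o_P(1)\}$. Therefore

$$\|\mathbf W_1\mathbf W_2^T\|_{op}\ge N\lambda\{1+o_P(1)\}\ge\{4+o_P(1)\}\sqrt{Np}.$$

The probability of (A.11) would then tend to zero. This contradiction proves (A.13).

*Step 4: level.* Along the same sequence, (A.14) and the case $j=2$ of (A.12) force $M_2=O(\theta^2)$. Then (A.14) shows that (A.12) must hold with $M_j$ in place of $\hat M_j$, up to an error $o(1)$.

By (A.1), $m^TW/\sqrt{M_2}=\varepsilon g+o(1)$ in $L^3$, for some random sign $\varepsilon$. Hence

$$E(\varepsilon g)=u+O(\epsilon_0)+o(1),$$

and, if $k=3$,

$$E(\varepsilon g^3)=3u-2u^3+O(\epsilon_0)+o(1).$$

The constants in these $O$ terms are absolute. For $k=2$ we have $\liminf u>\rho$, and for $k=3$ we have $\liminf u>u_*$. In either case (A.8) is violated once $\epsilon_0$ is small enough. So the size of the test over $\mathcal G$ tends to zero, while its power tends to one. □
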